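\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lo}{\underline}
\newcommand{\up}{\overline}
\newcommand{\eps}{\varepsilon}

\title{Exact Soundness Conditions for\\ Timed Game Abstractions of Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the timed game of Sloth and Wisniewski is a sound abstraction of a control system that switches arbitrarily among finitely many controls. The slices that carry timing constraints are compact, and the vector fields must be transversal to their boundaries. No Lyapunov condition is imposed inside a slice.

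The known condition bounds the derivative of one partitioning function, and is not necessary. We prove that the game is sound if and only if, for every positive tolerance, each such slice admits two functions, one for the lower rates and one for the upper rates. The gain over the best single function is unbounded. For polynomial data, the criterion gives a convergent family of semidefinite programs, whereas no finite, algorithmically checkable certificate characterizes soundness.

Finally, on a compact region where one function is strictly monotone under each control, we construct sound games of arbitrary precision. The number of switches is unrestricted, but the number of changes between increasing and decreasing controls must be bounded. An example shows that this restriction cannot be removed.
\end{abstract}

\section{Introduction}
Requirements on reachability and timing are conveniently expressed for automata, while physical plants are described by differential equations. An abstraction connects the two. It has to be sound, so that a safe strategy for the automaton is safe for the plant, and it should be tight, so that good strategies are not rejected.

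Timed automata were used for this purpose by Maler and Batt \cite{MB}. Sloth and Wisniewski generated them from level sets of Lyapunov functions \cite{SW11}, and extended the construction to control systems in \cite{SW}. There, the region between two level sets of a function $\varphi$ is a slice $S$, each control $g$ receives bounds $\lo t_g,\up t_g$ on the time spent in $S$, and a pair of clocks is updated affinely when the control changes. Theorem~1 of \cite{SW} states that the resulting game is sound if and only if
\begin{equation}\label{eq:old}
\lo t_g\le\frac{\Delta a}{\sup_S|\dot\varphi_g|},\qquad
\up t_g\ge\frac{\Delta a}{\inf_S|\dot\varphi_g|},
\end{equation}
where $\Delta a$ is the difference of the two levels and $\dot\varphi_g$ is the derivative of $\varphi$ under $g$. The argument given there concerns sufficiency, and necessity does not hold. For $\dot x=-x$ and the slice $1\le x^2\le 9$, every crossing takes time $\ln 3$, yet \eqref{eq:old} demands $\lo t\le 4/9$ and $\up t\ge4$.

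The subsequent work \cite{SW13,WS13} concerns autonomous systems. It relates completeness to constant crossing times, optimizes the partitioning functions by sums of squares, and identifies obstructions to completeness. Other abstractions of switched systems rely on incremental stability \cite{GPT} or on control funnels \cite{BMPS}. Arbitrary precision is also available from hybrid automata whose rates vary from cell to cell \cite{PBV,HHW}. In the games studied here, one rate must serve an entire slice. To our knowledge, neither an exact soundness condition nor a precision theorem has been available for these games.

We prove three results.
\begin{itemize}
\item Theorem~\ref{thm:sound}, the main result, characterizes soundness under arbitrary switching. The function $\varphi$ in \eqref{eq:old} is replaced by two functions that describe the same slice, and the inequalities are required up to an arbitrarily small tolerance. Transversality is needed only on the boundary of the slice. The criterion can certify $\up t_g/\lo t_g$ arbitrarily close to $1$ where \eqref{eq:old} forces an arbitrarily large ratio for every choice of $\varphi$.
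\item Theorem~\ref{thm:hard} shows that the sound instances with rational polynomial data are not recursively enumerable, already for one slice and two controls, when dimension and degree are part of the input. Hence, \eqref{eq:old} cannot be repaired by another finite test.
\item Theorem~\ref{thm:complete} assumes that $\varphi$ is strictly monotone under each control on a compact region. It gives sound games whose runs stay arbitrarily close to the trajectories there, for all signals that reverse the direction of $\varphi$ at most a prescribed number of times.
\end{itemize}
The results concern the abstraction. We do not give an algorithm for solving the games.

Several ingredients come from earlier work. Following an uncertain quantity by its two extreme values is a device from rectangular automata \cite{HKPV}. The function $V$ in Lemma~\ref{lem:cert} is a required supply in the sense of Willems \cite{W}. Replacing a value function by smooth subsolutions follows the duality of Vinter \cite{V}; see \cite{LHPT} for its semidefinite form and \cite{PR,WS16} for the related converse barrier theorems. The additional work here is to extract the dissipation inequalities from reachability of cells, and to meet the boundary values exactly, so that the partition is unchanged. Theorem~\ref{thm:hard} is related to the undecidability of stability for polynomial vector fields, due to Korda \cite{K} and to Shevchenko, Liu and Liu \cite{SLL}. We give a direct reduction that does not use these theorems.

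Section~\ref{sec:pre} fixes the models, and Sections~\ref{sec:part} and~\ref{sec:game} build the partition and the game. The theorems are proved in Section~\ref{sec:prop}. Two examples in Section~\ref{sec:ex} address their sharpness, and Section~\ref{sec:con} concludes.

\subsection{Notation}
Smooth means $C^\infty$. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $J$ is the rotation of $\R^2$ by $\pi/2$. The letter $C$ stands for constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}
This section describes the two models that are to be compared.

A control system is an equation $\dot x=f(x,u)$ on $\R^n$ together with a finite set $K_U$ of feedback laws $u=g(x)$, called controls. Each field $f_g(x)=f(x,g(x))$ is taken to be locally Lipschitz and of linear growth. We write $L_g\psi=\langle\nabla\psi,f_g\rangle$.

\begin{definition}[Signal and Trajectory]
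A signal $\sigma:[0,T]\to K_U$ applies finitely many controls in succession, each for a positive time. A trajectory is a signal together with a solution $\gamma$ of $\dot\gamma=f_{\sigma(t)}(\gamma)$. Single points count as trajectories with $T=0$.
\end{definition}
For a fixed signal, the map $\gamma(0)\mapsto\gamma(T)$ is a homeomorphism of $\R^n$.

\begin{definition}[Timed Game with Affine Updates]
Such a game has finitely many locations and finitely many real-valued clocks, which advance at rate one. Locations carry invariants. Transitions are controllable or uncontrollable, and carry a guard and an affine update of the clocks. Invariants and guards are conjunctions of linear inequalities. A run is a finite sequence of delays and transitions that starts from an initial valuation and respects all invariants and guards.
\end{definition}

\section{Generation of the Partition}\label{sec:part}
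The state space is cut along level sets, each of which is crossed in a definite direction by every control.

\begin{definition}[Slice-Family]
Let $\varphi:\R^n\to\R$ be smooth, and let $a_0<\dots<a_m$ be such that $\varphi^{-1}([a_0,a_m])$ is compact and each \emph{facet} $\varphi^{-1}(a_i)$ is nonempty. For each facet and each control $g$, we require that $L_g\varphi>0$ on the facet ($g$ is \emph{upward} on it) or that $L_g\varphi<0$ on the facet ($g$ is \emph{downward} on it). The slice-family consists of the \emph{timed slices} $\varphi^{-1}([a_{i-1},a_i])$ and the two \emph{end slices} $\{\varphi\le a_0\}$ and $\{\varphi\ge a_m\}$.
\end{definition}
Thus, facets are compact smooth hypersurfaces, and a trajectory meets them finitely many times. Nothing is required inside a slice, which may contain equilibria or periodic orbits.

\begin{definition}[Cell]
Given finitely many slice-families, a cell is a choice of one slice from each family such that the chosen slices have a common point. We also use the word for their intersection. A point is \emph{generic} if it lies on no facet.
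\end{definition}
These are the extended cells of \cite{SW}; we do not need different families to intersect transversally. The generic points form an open dense set, and each of them lies in exactly one cell.

When a single timed slice $S$ is considered, we rescale $\varphi$ so that $S=\varphi^{-1}([0,1])$, and we write $F_j=\varphi^{-1}(j)$ for $j=0,1$.

\begin{definition}[Slice Function]
A smooth function $\psi:\R^n\to\R$ is a slice function for $S$ if $\psi=j$ and $\nabla\psi\neq0$ on $F_j$ for $j=0,1$, and $0<\psi<1$ in the interior of $S$.
\end{definition}
Every slice function satisfies $b^-\le\psi\le b^+$ on $S$, where $b^-$ is the indicator function of $F_1$ and $b^+$ is the indicator function of $S\setminus F_0$.

\section{Generation of the Timed Game}\label{sec:game}
We now restate the game of \cite{SW} in variables that are not affected by a change of control. This also extends it to slices in which the motion is not monotone.

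To each timed slice and each control $g$, assign real \emph{rates} $\lo r_g,\up r_g$. Throughout the paper, they obey the sign rule
\begin{equation}\label{eq:sign}
\up r_g>0\ \text{ if $g$ is upward on $F_0$ or on $F_1$},\qquad
\lo r_g<0\ \text{ if $g$ is downward on $F_0$ or on $F_1$}.
\end{equation}

\begin{procedure}\label{proc}
The game $\G$ is defined as follows.
\begin{itemize}
\item \textbf{Locations:} All pairs $(e,g)$ of a cell and a control.
\item \textbf{Variables:} One pair $(p,q)$ for each family, with initial value $(0,1)$. In a timed slice, $\dot p=\lo r_g$ and $\dot q=\up r_g$.
\item \textbf{Invariants:} $p\le1$ and $q\ge0$ for each family.
\item \textbf{Controllable transitions:} $(e,g)\to(e,g')$, without guard. The variables keep their values.
\item \textbf{Uncontrollable transitions:} $(e,g)\to(e',g)$, where $e\cap e'\ne\emptyset$ and $e'$ arises from $e$ by replacing one slice by a neighbor in its family. For the upper neighbor, $g$ must be upward on the common facet, the guard is $q\ge1$, and the pair of this family is set to $(0,0)$. For the lower neighbor, $g$ must be downward on the common facet, the guard is $p\le0$, and the pair is set to $(1,1)$.
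\end{itemize}
While a family is in an end slice, the invariants and guards on its pair are omitted. A \emph{run under} a signal $\sigma$ has the duration of $\sigma$, starts with its first control, and changes control exactly as $\sigma$ does.
\end{procedure}

By \eqref{eq:sign}, $(\lo r_g,\up r_g)\ne(0,0)$, so some invertible matrix $M$ maps $(1,1)$ to $(\lo r_g,\up r_g)$. Then $M^{-1}(p,q)$ is a pair of clocks. Hence, $\G$ is a timed game with affine updates and two clocks per family.

\begin{remark}\label{rem:dict}
In \cite{SW}, each control is monotone on the slice. Given bounds $0<\lo t_g\le\up t_g<\infty$, put
\begin{align*}
(\lo r_g,\up r_g)&=(1/\up t_g,\;1/\lo t_g), & (c_1,c_2)&=(\up t_g\,p,\;\lo t_g\,q) &&\text{for upward } g,\\
(\lo r_g,\up r_g)&=(-1/\lo t_g,\;-1/\up t_g), & (c_1,c_2)&=(\up t_g(1-q),\;\lo t_g(1-p)) &&\text{for downward } g.
\end{align*}
Substitution gives the invariant $c_1\le\up t_g$, the guard $c_2\ge\lo t_g$, the reset on entering a slice, and both cases of the update map of \cite[Theorem~1]{SW}. The second invariant holds automatically. Condition \eqref{eq:old} becomes $\lo r_g\le L_g\varphi\le\up r_g$ on $S$.

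The initial valuation is different. The proof in \cite{SW} starts on a facet with zero clocks. A trajectory that starts inside a slice may leave it arbitrarily soon, and the value $(0,1)$ accounts for this.
\end{remark}

\section{Properties of the Abstraction}\label{sec:prop}
We first characterize soundness, then show that no finite test does so, and finally study precision.

\subsection{Soundness}
\begin{definition}[Sound Abstraction]\label{def:sound}
The game $\G$ is \emph{sound} if, for every trajectory $\gamma$ with generic end points, some run under the same signal leads from the cell of $\gamma(0)$ to the cell of $\gamma(T)$. It is \emph{trace sound} if, for every trajectory $\gamma$ and every cell $e\ni\gamma(0)$, some run under the same signal starts in $e$ and, at each time $t$, occupies only cells containing $\gamma(t)$.
\end{definition}

\begin{remark}
Soundness is the inclusion of reachable sets used in \cite{SW}, with generic points taken to avoid the overlap of closed cells. We quantify over all signals, as does the estimate in \cite[Lemma~1]{SW}. Our sufficient conditions therefore apply to every strategy that switches finitely often in finite time, including the location-based strategies on which \cite{SW} concentrates. Necessity is claimed for arbitrary switching, and not for that smaller class.
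\end{remark}

For a trajectory $\gamma$ contained in a timed slice $S$, consider the inequalities
\begin{align}
b^-(\gamma(T))&\le b^+(\gamma(0))+\int_0^T\up r_{\sigma(t)}\,dt,\tag{U}\label{U}\\
b^+(\gamma(T))&\ge b^-(\gamma(0))+\int_0^T\lo r_{\sigma(t)}\,dt.\tag{L}\label{L}
\end{align}
Reversing the orientation of the family replaces $\varphi$, $(\lo r,\up r)$ and $(p,q)$ by $1-\varphi$, $(-\up r,-\lo r)$ and $(1-q,1-p)$. This preserves the game and exchanges \eqref{U} with \eqref{L}. The next two lemmas are thus stated for \eqref{U} only.

\begin{lemma}\label{lem:nec}
If $\G$ is sound, then every trajectory in a timed slice $S$ satisfies \eqref{U}.
\end{lemma}
\begin{proof}
Suppose that $\gamma$ violates \eqref{U}, and let $Q(t)=b^+(\gamma(0))+\int_0^t\up r_\sigma$. A run may leave $S$ and return, so we first adjust both ends of $\gamma$. By \eqref{eq:sign}, a control under which $Q$ decreases is downward on both facets.

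\emph{Case A: $Q$ takes a negative value.} Let $t_1=\inf\{t\mid Q(t)<0\}$. The control acting just after $t_1$ is downward on both facets. Replace $T$ by a time slightly larger than $t_1$. Then $Q(T)<0$, and $\gamma(T)$ is interior to $S$ by transversality.

\emph{Case B: $Q\ge0$ throughout.} Then $\gamma(T)\in F_1$, $Q(T)<1$, and $T>0$. The last control is upward on $F_1$, so $Q$ increases under it. Prolong it slightly, so that $\gamma(T)$ is strictly above $S$ and still $Q(T)<1$.

In both cases $Q(T)<1$. If $Q\ge1$ somewhere, let $t_0$ be the last time at which $Q=1$, and put $S'=S$. Then $\gamma(t_0)\in S$, and the control acting just after $t_0$ is downward on $F_1$. Otherwise $\gamma(0)\in F_0$; put $t_0=0$, and let $S'$ be the slice below $S$. Discard the time before $t_0$. Move the initial point slightly into the interior of $S'$, in such a way that both end points become generic and the final point remains interior to $S$ in Case~A and strictly above $S$ in Case~B. We keep the function $Q$ as it is.

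Consider any run under this signal that starts in $S'$. We claim that it never gets above $S$, and that $q\le Q$ whenever it is in $S$. This holds initially, and $q-Q$ is constant during a stay in $S$. An entry from below sets $q=0$, and $Q\ge0$ at that moment, because in Case~A no such entry is possible after $t_1$. An exit through $F_1$ requires $Q\ge q\ge1$. This can hold only at time $t_0$, when the control is downward on $F_1$. The claim follows by induction along the run.

Hence, in Case~B no run ends above $S$. In Case~A no run ends in $S$, as $q\le Q(T)<0$ would violate the invariant. Both conclusions contradict soundness.
\end{proof}

\begin{lemma}\label{lem:cert}
Suppose that every trajectory in $S$ satisfies \eqref{U}. Then, for every $\eps>0$, there is a slice function $\psi$ with $L_g\psi\le\up r_g+\eps$ on $S$ for all $g\in K_U$.
\end{lemma}
\begin{proof}
Let $\delta=\eps/4$, and let $d(x)$ be the distance from $x$ to $S$. We construct one function near the facets and one on all of $S$, and then join them.

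\emph{Step 1: the facets.} Let $x\in F_0$, and suppose that $g$ is upward and $g'$ is downward on $F_0$. Starting from $x$, apply $g$ for a short time $s$, and then $g'$ until $F_0$ is reached again. The second part lasts $sL_g\varphi(x)/|L_{g'}\varphi(x)|+o(s)$. Dividing \eqref{U} by $s$ and letting $s\to0$ gives
\[
\up r_{g'}/L_{g'}\varphi(x)\le\up r_g/L_g\varphi(x).
\]
On $F_1$ the same inequality follows by applying $g'$ first. On each facet, let $\nu$ be the minimum of $\up r_g/L_g\varphi$ over the upward controls, or a large constant if there are none. Then $\nu$ is continuous, it is positive by \eqref{eq:sign}, and $\nu L_g\varphi\le\up r_g$ for all $g$. Replace $\nu$ by a close smooth positive approximation. Choose a smooth compactly supported function $\beta$ that equals $j+\nu(\varphi-j)$ near $F_j$ for $j=0,1$. On the facets, and hence near them, $L_g\beta<\up r_g+\delta$. Since $L_g\beta$ is bounded, there is $M>0$ with
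\begin{equation}\label{eq:beta}
L_g\beta\le\up r_g+\delta+Md\quad\text{outside the interior of }S.
\end{equation}

\emph{Step 2: a Lipschitz function.} For $x\in S$, let $V(x)$ be the infimum of $b^+(\gamma(0))+\int_0^T\up r_\sigma$ over the trajectories in $S$ that end at $x$. By \eqref{U} and the choice $T=0$, we have $b^-\le V\le b^+$. In particular, $V=\beta$ on the facets. Put $V=\beta$ outside $S$. Cut an arbitrary trajectory in $\R^n$ at the times when it meets $F_0\cup F_1$. Using the definition of $V$ on the pieces in $S$ and \eqref{eq:beta} on the others, we obtain
\begin{equation}\label{eq:diss}
V(\gamma(T))\le V(\gamma(0))+\int_0^T\big(\up r_\sigma+\delta+Md(\gamma)\big)\,dt.
\end{equation}

The function $V$ is bounded, but it need not be continuous. We choose a locally Lipschitz $B\ge V$ with $B\le1$ on $S$. If some control is upward on $F_0$, then it steers a point of $F_0$ to any nearby $x\in S$ in time $O(\varphi(x))$. Thus, $V\le C\varphi$ on $S$ for some $C\ge1$, and we take $B=\min\{1,C\varphi\}$ on $S$ and $B=\beta$ elsewhere. If no control is upward on $F_0$, we take $B=1+Cd$, with $C$ a Lipschitz constant of $\beta$. Define
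\[
\psi_0(x)=\inf\Big\{B(\gamma(0))+\int_0^T\big(\up r_\sigma+2\delta+Md(\gamma)\big)\,dt\Big\},
\]
where $\gamma$ ranges over all trajectories in $\R^n$ that end at $x$. By \eqref{eq:diss}, the expression in braces is at least $V(x)+\delta T$. Therefore $V\le\psi_0\le B$, and for $x$ in a given ball only signals of bounded duration matter. By linear growth and Gronwall's inequality, the expression is Lipschitz in $x$ on the ball, uniformly over these signals. Hence, $\psi_0$ is locally Lipschitz. Prolonging trajectories by the control $g$ shows that
\begin{equation}\label{eq:ae}
L_g\psi_0\le\up r_g+2\delta+Md
\end{equation}
wherever $\psi_0$ is differentiable, that is, almost everywhere.

On $S$ we have $0\le\psi_0\le1$. Since $\psi_0=1$ on the regular level set $F_1$, also $1-\psi_0\le C(1-\varphi)$ on $S$. If some control is upward on $F_0$, then in addition $\psi_0\le C\varphi$ on $S$.

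\emph{Step 3: joining.} Fix $\tau\in(0,1/2)$ so small that the following holds on the collars $\{0\le\varphi\le\tau\}$ and $\{1-\tau\le\varphi\le1\}$: the functions $L_g\varphi$ keep the signs they have on the respective facet, $L_g\beta\le\up r_g+\delta$, and $0<\beta<1$ off the facets. Let $\eta>0$. As $\int_0^\tau ds/s$ diverges, there are $\rho>0$ and a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,\rho]$, $\chi=0$ on $[\tau,\infty)$, and $|s\chi'(s)|\le\eta$. This is the usual logarithmic cutoff.

The gradient of $\psi_0$ is locally bounded, and $f_g$ and $d$ are continuous. So, by \eqref{eq:ae}, contracting $\psi_0$ slightly towards $1/2$ and mollifying it gives a smooth $\psi_1$ with
\[
0<\psi_1<1,\qquad|\psi_1-\psi_0|\le\rho,\qquad L_g\psi_1\le\up r_g+3\delta\qquad\text{on }S.
\]
Put $\zeta=\chi(\varphi)+\chi(1-\varphi)$ and $\psi=\zeta\beta+(1-\zeta)\psi_1$. This is a slice function, and
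\[
L_g\psi\le\up r_g+3\delta+(\beta-\psi_1)L_g\zeta\qquad\text{on }S.
\]
We bound the last term by $C\eta$, with $C$ independent of $\eta$ and $\rho$. Where $\chi'(1-\varphi)\ne0$, we have $\rho\le1-\varphi$, so $|\beta-\psi_1|\le C(1-\varphi)$, while $|L_g\zeta|\le C\eta/(1-\varphi)$. Where $\chi'(\varphi)\ne0$, the same argument applies if some control is upward on $F_0$. If none is, then $0\le L_g\zeta\le C\eta/\varphi$ there, and the one-sided bound $\beta-\psi_1\le\beta\le C\varphi$ suffices. It remains to choose $\eta$ with $C\eta\le\delta$.
\end{proof}

The two lemmas lead to the main result.

\begin{theorem}\label{thm:sound}
For a game $\G$ generated by Procedure~\ref{proc}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\G$ is sound.
\item[(b)] $\G$ is trace sound.
\item[(c)] Every trajectory contained in a timed slice satisfies \eqref{U} and \eqref{L}.
\item[(d)] For every timed slice $S$ and every $\eps>0$, there are slice functions $\lo\psi$ and $\up\psi$ such that
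\begin{equation}\label{eq:new}
L_g\lo\psi\ge\lo r_g-\eps\quad\text{and}\quad L_g\up\psi\le\up r_g+\eps\qquad\text{on $S$, for all }g\in K_U.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (b) implies (a). By Lemmas~\ref{lem:nec} and~\ref{lem:cert}, applied in both orientations, (a) implies (c) and (c) implies (d). Given (d), a trajectory in $S$ satisfies
\[
b^-(\gamma(T))\le\up\psi(\gamma(T))\le\up\psi(\gamma(0))+\int_0^T\up r_\sigma+\eps T\le b^+(\gamma(0))+\int_0^T\up r_\sigma+\eps T .
\]
Letting $\eps\to0$ gives \eqref{U}, and \eqref{L} is symmetric. So (d) implies (c).

Assume (c), and let $\gamma$ and $e\ni\gamma(0)$ be given. In each family, keep the current slice until $\gamma$ is about to leave it. At such an instant, first change the control if the signal does so, and then change the slices concerned one at a time. There are finitely many such instants, all cells involved contain the current point of $\gamma$, and the control has the direction that Procedure~\ref{proc} requires.

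It remains to check invariants and guards. When a stay in a timed slice begins, at a point $x$, we have $p\le b^-(x)$ and $q\ge b^+(x)$. This is true for the initial value and for both resets. By (c), during the whole stay,
\[
p(t)\le b^+(\gamma(t)),\qquad q(t)\ge b^-(\gamma(t)).
\]
Thus, $p\le1$ and $q\ge0$ always hold, $q\ge1$ holds on $F_1$, and $p\le0$ holds on $F_0$. This proves (b).
\end{proof}

By Remark~\ref{rem:dict}, condition \eqref{eq:old} is the special case $\lo\psi=\up\psi=\varphi$. By (c), the sound rates form a convex set, and the vectors $\lo r$ and $\up r$ of the various slices can be chosen independently. For polynomial data, this set can be approximated without solving the differential equations. Call a polynomial \emph{certified} on $S$ if it equals $s_0+s_1\varphi(1-\varphi)$, where $s_0$ and $s_1$ are sums of squares of polynomials.

\begin{corollary}\label{cor:sos}
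Let the functions $\varphi$ be polynomials, and let the fields $f_g$ be polynomial on each timed slice. For a polynomial $v$, write $\psi_v=\varphi+\varphi(1-\varphi)v$. Then $\G$ is sound if and only if, for every timed slice and every $\eps>0$, there are polynomials $\lo v,\up v$ such that
\[
L_g\psi_{\lo v}-\lo r_g+\eps,\qquad \up r_g+\eps-L_g\psi_{\up v},\qquad 1+(1-\varphi)v,\qquad 1-\varphi v
\]
are certified for all $g\in K_U$ and $v\in\{\lo v,\up v\}$.
\end{corollary}
\begin{proof}
The last two expressions are $\psi_v/\varphi$ and $(1-\psi_v)/(1-\varphi)$. If they are nonnegative on $S$, then $b^-\le\psi_v\le b^+$. This is the only property of slice functions that was used to deduce (c) from (d), so $\G$ is sound.

Conversely, take slice functions that satisfy \eqref{eq:new} with $\eps/2$. As $0$ and $1$ are regular values of $\varphi$, each of them has the form $\psi_v$ with $v$ smooth, and all the displayed expressions are strictly positive on $S$. This persists when $v$ is approximated in $C^1$ by a polynomial. Now apply Schm\"udgen's theorem \cite{S}: if $\pi$ is a polynomial and $\{\pi\ge0\}$ is compact, then every polynomial that is strictly positive on this set equals $s_0+s_1\pi$ with sums of squares $s_0,s_1$.
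\end{proof}

For bounded degrees, these conditions are semidefinite constraints, jointly in $\lo v$, $\up v$ and the rates. A solution for one value of $\eps$ proves soundness of the rates $(\lo r_g-\eps,\up r_g+\eps)$. Hence, every sound choice of rates is a limit of choices whose soundness is proved by a semidefinite program.

\subsection{Nonexistence of a Finite Test}
For rational polynomial data, \eqref{eq:old} can be decided by quantifier elimination. We show that no exact condition has this property. We use the negative solution of Hilbert's tenth problem \cite{M}, in the following form: the integer polynomials that have no integer zero do not form a recursively enumerable set.

\begin{lemma}\label{lem:dio}
From $D\in\mathbb Z[\xi_1,\dots,\xi_m]$ one can compute a polynomial vector field $H$ with $\langle H(x),x\rangle=0$ and a polynomial $W$, both with rational coefficients, such that the following holds.
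\begin{enumerate}
\item[(i)] If $D$ has no integer zero, there is $A>0$ such that $\int_0^TW(x(t))\,dt\le A$ for every solution on any interval $[0,T]$ of $\dot x=H(x)+\lambda(t)x$, with $\lambda$ any piecewise continuous scalar function.
\item[(ii)] If $D$ has an integer zero, then $\int_0^TW(x(t))\,dt$ is unbounded above along some solution of $\dot x=H(x)$ on the sphere $|x|^2=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d\ge1$ bound the degree of $D$. Write $x=(\omega,z_0,\dots,z_m)$, where $\omega=(\omega_0,\dots,\omega_{m+1})\in\R^{m+2}$, and $z_j\in\R^2$ has polar angle $\theta_j$. Put $\alpha_j=\omega_0\omega_j/|\omega|^2$ and $\xi_j=\alpha_j/\alpha_0$, so that $|\alpha_j|\le1$ and $\alpha_0\ge0$. Define
\begin{gather*}
\Theta_0=\sin^2\theta_0+\alpha_0^2\cos^2\theta_0,\qquad\Theta_j=\alpha_j\quad(1\le j\le m),\\
w=\alpha_0^{2d}\,\Theta_0\Big(\tfrac12-D(\xi)^2-2\sum_{j=1}^m\sin^2\theta_j\Big).
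\end{gather*}
These functions are polynomials in the bounded quantities $\alpha_j$ and $\sin^2\theta_j$. Let $R$ be a positive power of $|\omega|^2\prod_j|z_j|^2$ that clears their denominators. Set $W=Rw$, and let $H$ be given by $\dot\omega=0$ and $\dot z_j=R\,\Theta_jJz_j$.

Along a solution as in (i), $R$ vanishes identically or nowhere. In the first case $W=0$. In the second case, use the time $s$ with $ds=R\,dt$. Then the $\alpha_j$ are constant, $d\theta_j/ds=\Theta_j$, and $\int W\,dt=\int w\,ds$. If $\alpha_0=0$, then all $\alpha_j$ vanish and $w=0$, so we assume $\alpha_0>0$. The angle $\theta_0$ advances by $\pi$ in time $\int_0^\pi d\theta_0/\Theta_0=\pi/\alpha_0$. During this period, $\theta_j$ advances by $\pi\xi_j$.

(i) If $D(\xi)^2\ge1/2$, then $w\le0$. Otherwise, compare $\xi$ with a nearest integer point, at which $|D|\ge1$. Since $|\xi_j|\le1/\alpha_0$, the gradient of $D$ is $O(\alpha_0^{-d})$ between the two points. Hence, $|\sin\pi\xi_j|\ge\alpha_0^d/C$ for some $j$, with $C$ depending only on $D$. For this $j$ we use $w\le\alpha_0^{2d}\Theta_0\cos2\theta_j$. The integrals of $\Theta_0e^{2\mathrm i\theta_j}$ over successive periods form a geometric progression with ratio $e^{2\pi\mathrm i\xi_j}$. The integral over a period, or a part of one, has modulus at most $\pi$. Consequently,
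\[
\int w\,ds\le\pi\alpha_0^{2d}\big(1+1/|\sin\pi\xi_j|\big)\le\pi(1+C).
\]

(ii) Let $\xi$ be an integer zero, and let $\omega$ be proportional to $(1,\xi,y)$, so that $\alpha_0\to0$ as $y\to\infty$. Start on the sphere with all $z_j\neq0$, $\theta_0=\pi/2$, and $\theta_j=0$ for $j\ge1$. Then $R$ is a positive constant and $w$ has period $\pi/\alpha_0$ in $s$. Its integral over a period is
\[
\alpha_0^{2d}\int_0^\pi\Big(\tfrac12-2\sum_{j=1}^m\sin^2\theta_j\Big)\,d\theta_0 .
\]
As $\Theta_0\ge\sin^2\theta_0$, we have $|\theta_j|\le\alpha_0|\xi_j\cot\theta_0|$ for $0<\theta_0<\pi$. By dominated convergence, the last integral tends to $\pi/2$ as $y\to\infty$. It is therefore positive for large $y$, which proves (ii).
\end{proof}

In the next theorem, the fields are specified on the slice only. By Theorem~\ref{thm:sound}, their extension to $\R^n$ does not affect soundness.

\begin{theorem}\label{thm:hard}
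Consider instances with one timed slice $S=\{x\in\R^n\mid1\le|x|^2\le3\}$, rational rates, and two polynomial fields $f_+,f_-$ with rational coefficients such that $L_+|x|^2>0>L_-|x|^2$ on $S$. The dimension and the degree are part of the input. The set of sound instances is not recursively enumerable. In particular, soundness is undecidable, and Corollary~\ref{cor:sos} fails with $\eps=0$.
\end{theorem}
\begin{proof}
Let $\ell=\ln|x|$, which ranges over $[0,\ell^*]$ on $S$, where $\ell^*=\frac12\ln3\in(\frac12,1)$. Let $P=\frac14(|x|^2-2)^2$, regarded also as a function of $\ell$. Fix a rational $c$ so close to $1/\ell^*$ that, for some $\kappa$ with $|\kappa|\le1/4$, the function
\[
\psi=c\int_0^\ell(1+\kappa P)\,d\ell
\]
increases from $0$ to $1$ across $S$. Given $D$, take $H$ and $W$ from Lemma~\ref{lem:dio}, and compute a positive integer $k_0\ge4\max_S|W|$. For each integer $k\ge k_0$, define the instance
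\[
f_\pm=H+(\pm1-P+W/k)\,x,\qquad\up r_\pm=\pm c,\qquad\lo r_+=\tfrac12,\qquad\lo r_-=-3 .
\]
On $S$ we have $\frac12\le\pm L_\pm\ell\le\frac32$. So the instance has the required form, and the function $\ell/\ell^*$ establishes \eqref{L}.

Suppose that the instance is sound. On the sphere $|x|^2=2$, we have $H=\mu f_++(1-\mu)f_-$ with $\mu=(1-W/k)/2\in[0,1]$. Thus, \eqref{eq:new} gives $\langle\nabla\up\psi,H\rangle\le-cW/k+\eps$ there. Integrating and letting $\eps\to0$, we get $\int_0^TW\le k/c$ along every orbit of $H$ on this sphere. By Lemma~\ref{lem:dio}(ii), $D$ has no integer zero.

Conversely, suppose that $D$ has no integer zero. On $S$,
\[
L_\pm\psi-\up r_\pm=c\,(W/k-P+\kappa P\,L_\pm\ell)\le c\,(W/k-P/2).
\]
As $b^-\le\psi$, a trajectory $\gamma$ in $S$ satisfies \eqref{U} provided that
\begin{equation}\label{eq:excess}
c\int_0^T(W/k-P/2)\,dt\le b^+(\gamma(0))-\psi(\gamma(0)).
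\end{equation}
The right-hand side is nonnegative, and $\int_0^TW\le A$ by Lemma~\ref{lem:dio}(i). Put $y(t)=\big||\gamma(t)|^2-2\big|$, and distinguish three cases.
\begin{itemize}
\item If $y\ge1/4$ throughout, the integrand is negative for large $k$.
\item If $y(0)\le1/2$, the right-hand side is bounded below by a positive constant, whereas the left-hand side is at most $cA/k$.
\item Otherwise, $y$ passes from $1/2$ to $1/4$. Since $|\dot\ell|\le3/2$, the integral of $P$ is bounded below by a positive constant, and the left-hand side is negative for large $k$.
\end{itemize}
The thresholds for $k$ do not depend on $\gamma$. Hence, \eqref{eq:excess} holds and the instance is sound for all large $k$.

We have shown that $D$ has no integer zero if and only if the instance is sound for some $k\ge k_0$. An enumeration of the sound instances would therefore enumerate the polynomials without integer zeros, which is impossible. Finally, the existence of certificates with $\eps=0$ and given degrees is decidable by quantifier elimination, and it implies soundness. So some sound instance has no such certificates.
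\end{proof}

\subsection{Approximate Completeness}
So far, the partition has been fixed. We now choose it so that the game has almost no spurious behavior.

\begin{definition}[$\eps$-Complete Abstraction]
The game is $\eps$-complete on a set $X$ for a signal $\sigma$ if the following holds for every run under $\sigma$ whose cells lie in $X$. Every trajectory $\gamma$ with signal $\sigma$ that starts in the first cell of the run satisfies $|\gamma(t)-x|\le\eps$ whenever $x$ belongs to a cell occupied at time $t$.
\end{definition}

We make the following assumption, which is the monotonicity required in \cite{SW}, away from the critical points.
\begin{quote}
(M) The function $\varphi$ is smooth, $a<b$, and $X=\varphi^{-1}([a,b])$ is nonempty. For some $\tau>0$, the set $X'=\varphi^{-1}([a-2\tau,b+2\tau])$ is compact, and each control has $L_g\varphi>0$ on $X'$ or $L_g\varphi<0$ on $X'$.
\end{quote}
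A \emph{reversal} is a switch between two controls for which these signs differ. A \emph{band} is a smooth function $\theta$ together with a compact interval $I$ such that $\theta^{-1}(I)$ is compact and nonempty, and each $L_g\theta$ has on $\theta^{-1}(I)$ the sign that $L_g\varphi$ has on $X'$. Following one of the fields in both directions of time shows that $\theta$ attains all values in $I$. Hence, each subdivision of $I$ generates a slice-family. To a slice $S$ whose levels differ by $\Delta a$, we assign the rates
\begin{equation}\label{eq:tight}
\lo r_g=\min_SL_g\theta/\Delta a,\qquad\up r_g=\max_SL_g\theta/\Delta a .
\end{equation}
By Theorem~\ref{thm:sound}, a game built from such families is sound.

\begin{lemma}\label{lem:run}
Let one family of $\G$ come from a band $(\theta,I)$, with a subdivision of mesh at most $h$ and the rates \eqref{eq:tight}. Consider a run under a signal with at most $N$ reversals, and a part of it, from time $t$ to time $t'$, during which this family is in timed slices. If $x$ and $x'$ lie in the first and the last cell of this part, then
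\[
\int_t^{t'}\min_{\theta^{-1}(I)}L_{\sigma(s)}\theta\,ds-Ch\le\theta(x')-\theta(x)\le\int_t^{t'}\max_{\theta^{-1}(I)}L_{\sigma(s)}\theta\,ds+Ch,
\]
where $C$ depends only on the band, the system and $N$.
\end{lemma}
\begin{proof}
Let $\Lambda$ bound the ratios $\max|L_g\theta|/\min|L_g\theta|$ on $\theta^{-1}(I)$. The quantity $\mu=\max\{q,1-p\}$ equals $1$ when a stay in a timed slice begins. Consider a stretch of this stay without reversal, with initial value $\mu$. If the controls are upward, the invariant lets $p$ grow by at most $\mu$, so $q$ grows by at most $\Lambda\mu$. The downward case is symmetric. Hence, $\mu\le(1+\Lambda)^{N+1}$ throughout the stay. Together with the invariants, this bounds $|p|$ and $|q|$.

In the slice between the levels $a_{i-1}$ and $a_i$, put $\lo y=a_{i-1}+p\,\Delta a$ and $\up y=a_{i-1}+q\,\Delta a$. Both are within $Ch$ of the values of $\theta$ on the current cell. During delays, their derivatives lie between the two integrands of the lemma. Before a transition across a level $a_i$, the guard and the invariants give $\lo y\le a_i\le\up y$, and afterwards $\lo y=\up y=a_i$. So $\lo y$ never jumps down, which gives the first inequality, and $\up y$ never jumps up, which gives the second.
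\end{proof}

Refining the levels is not enough for precision, since a rate must be valid along an entire level set. We overcome this with functions whose derivatives come close to their extreme values near one prescribed point of the level set, for all controls at once.

\begin{theorem}\label{thm:complete}
Assume (M). For every $\eps>0$ and every integer $N\ge0$, there is a sound game, in which $X$ is a union of cells, that is $\eps$-complete on $X$ for all signals with at most $N$ reversals.
\end{theorem}
\begin{proof}
We choose bands that depend on a parameter $\eta>0$, subdivide them with mesh at most $h\le1$, and use the rates \eqref{eq:tight}. Constants $C$ are independent of $\eta$ and $h$, and constants $C_\eta$ are independent of $h$. All runs considered have their cells in $X$ and at most $N$ reversals.

\emph{Global bands.} Let $\chi$ be smooth and compactly supported, with $\chi=1$ near $X'$. Put $\theta^0=\varphi$ and $\theta^j=\varphi+\delta\chi x_j$ for $j=1,\dots,n$. Fix $\delta>0$ so small that $|\theta^j-\varphi|<\tau$ and that $L_g\theta^j$ has the sign of $L_g\varphi$ on $X'$. Each $\theta^j$ forms a band with $I=[a-\tau,b+\tau]$, and $\theta^j(X)$ lies in the interior of $I$. We include $a$ and $b$ among the levels of $\theta^0$. Near $X$,
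\begin{equation}\label{eq:coord}
x_j=(\theta^j-\theta^0)/\delta .
\end{equation}
By Lemma~\ref{lem:run}, points $x,x'$ in cells occupied at times $t\le t'$ satisfy
\begin{equation}\label{eq:speed}
|x'-x|\le C(t'-t+h).
\end{equation}
In particular, these cells have diameter at most $Ch$. Applying the lemma to $\theta^0$ between reversals bounds the duration of a run by a number $T_0$ independent of $\eta$ and $h$.

\emph{Local bands.} For $y\in X$, take a ball $B_y$ centered at $y$, of radius at most $\eta$, on which $|L_g\theta^j-L_g\theta^j(y)|<\eta$ for all $g$ and $j$. Choose smooth positive functions $\nu^-\le1\le\nu^+$ that equal $1$ near $y$ and are constant outside $B_y$. For $j=0,\dots,n$, put
\[
\theta^{j\pm}=\nu^\pm\,(\theta^j-\theta^j(y)).
\]
On the zero set of these functions, which is a compact subset of $X'$, we have $L_g\theta^{j\pm}=\nu^\pm L_g\theta^j$. This has the sign of $L_g\varphi$. If the constant value of $\nu^-$ is small enough and that of $\nu^+$ is large enough, then on the whole zero set
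\begin{equation}\label{eq:peak}
|L_g\theta^{j-}|<|L_g\theta^j(y)|+\eta,\qquad|L_g\theta^{j+}|>|L_g\theta^j(y)|-\eta\qquad\text{for all }g.
\end{equation}
For small $s>0$, the sets $\{|\theta^{j\pm}|\le s\}$ are compact, and they shrink to the zero set as $s\to0$. Fix $s$ such that the signs and the respective inequalities \eqref{eq:peak} hold on them. Then $(\theta^{j\pm},[-s,s])$ are bands. Let $O_y\subset B_y$ be an open neighborhood of $y$ on which $\nu^\pm=1$ and $|\theta^j-\theta^j(y)|<s$ for all $j$. Cover $X$ by finitely many $O_y$. The game is generated by their bands and the global bands.

\emph{Comparison.} By \eqref{eq:speed} and the Lebesgue number lemma, there is $\Delta>0$, depending on $\eta$, with the following property for all small $h$. The cells visited in a time interval $[t,t']$ of length at most $\Delta$ lie in one set $O_y$ of the cover. Suppose that no reversal occurs inside this interval. If the controls are upward, Lemma~\ref{lem:run} and \eqref{eq:peak} bound the increment of $\theta^j$ from above by means of $\theta^{j-}$, and from below by means of $\theta^{j+}$. If they are downward, the two roles are exchanged. In both cases,
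\[
\Big|\theta^j(x')-\theta^j(x)-\int_t^{t'}L_\sigma\theta^j(y)\Big|\le\eta(t'-t)+C_\eta h .
\]
By \eqref{eq:coord}, it follows that
\begin{equation}\label{eq:step}
\Big|x'-x-\int_t^{t'}f_\sigma(y)\Big|\le C\eta(t'-t)+C_\eta h .
\end{equation}
Select a point in each cell, and let $z(t)$ be the point of the last cell occupied at time $t$. As $|z-y|\le\eta$ on $[t,t']$, we may replace $f_\sigma(y)$ by $f_\sigma(z)$ in \eqref{eq:step}. Any interval $[0,t]$ of the run splits into at most $T_0/\Delta+N+1$ intervals of the above kind. Summation gives
\[
\Big|z(t)-z(0)-\int_0^tf_{\sigma}(z)\Big|\le C\eta+C_\eta h .
\]
Let $\gamma$ start in the first cell, so that $|\gamma(0)-z(0)|\le Ch$. Let $K$ be a Lipschitz constant of the fields on the set of points within distance $1$ of $X$. Gronwall's inequality gives $|\gamma(t)-z(t)|\le(C\eta+C_\eta h)e^{KT_0}$ as long as $\gamma$ stays in this set. Choose first $\eta$ and then $h$ so that this bound and the diameters of the cells in $X$ are less than $\min\{\eps,1\}/2$. Then $\gamma$ cannot leave the set, and the theorem follows.
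\end{proof}

With a common Lyapunov function, there are no reversals, and the estimate extends to unbounded time.

\begin{corollary}\label{cor:clf}
Let $\varphi$ be smooth, proper and positive definite, with $L_g\varphi<0$ on $\R^n\setminus\{0\}$ for all $g$. For all $b,\eps>0$, there is a sound game, in which $\{\varphi\le b\}$ is a union of cells, that is $\eps$-complete on $\{\varphi\le b\}$ for every signal.
\end{corollary}
\begin{proof}
Choose $a\in(0,b)$ such that $\{\varphi\le2a\}$ has diameter at most $\eps$. Choose $\eps'\le\eps$ such that this set contains the closed $\eps'$-neighborhood of $\{\varphi\le a\}$. Take the game constructed in Theorem~\ref{thm:complete} for $\eps'$ and $N=0$. The required estimate holds until the run passes below the level $a$ of $\varphi$. At that moment, or from the start if the run begins below this level, the trajectory lies in $\{\varphi\le2a\}$. All controls are downward, so both the trajectory and the cells of the run remain in this set.
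\end{proof}

\section{Illustrative Examples}\label{sec:ex}
The first example shows that the two functions of Theorem~\ref{thm:sound} cannot be merged, and that optimizing $\varphi$ in \eqref{eq:old} is no substitute for them.

\begin{example}
Let $M>1$ and $0<\eta<1$. Choose a smooth positive function $\rho$ on $\R$ that equals $1$ outside $S=[0,1]$, takes the values $M$ and $1/M$, and satisfies $\int_0^1|\rho-1|\le\eta$. Consider the fields $f_1=1$ and $f_2=1/\rho$. Under any signal, a trajectory spends at most $\int_0^1\max\{1,\rho\}\le1+\eta$ in $S$, and a crossing takes at least $\int_0^1\min\{1,\rho\}\ge1-\eta$. By Theorem~\ref{thm:sound}(c), the bounds
\[
\lo t_g=1-\eta,\qquad\up t_g=1+\eta\qquad(g=1,2)
\]
are sound.

Now suppose that some other bounds satisfy \eqref{eq:old} for some slice function $\psi$, that is, $\lo r_g\le\psi'f_g\le\up r_g$ on $S$. At a point where $\rho=M$, this gives $\up r_1\ge M\lo r_2$. At a point where $\rho=1/M$, it gives $\up r_2\ge M\lo r_1$. Multiplying, we find $\up t_g/\lo t_g\ge M$ for at least one $g$.
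\end{example}

The second example shows that the bound on reversals in Theorem~\ref{thm:complete} is needed, even for linear fields.

\begin{example}
On $\R^2$, let $f_\pm(x)=\pm x+Jx$. Assumption (M) holds for $\varphi=|x|^2$ and $X=\{1\le|x|^2\le4\}$. Take any sound game from Procedure~\ref{proc} that has a cell $e\subset X$, and any of its timed slices. At a point of $F_0$ farthest from the origin, $Jx$ is tangent to $F_0$. Hence, $L_+\psi+L_-\psi=0$ at this point for every slice function $\psi$, and Theorem~\ref{thm:sound}(d) gives
\[
\lo r_++\lo r_-\le0\le\up r_++\up r_- .
\]
Let the two controls alternate on $2k$ equal parts of $[0,\pi]$. For large $k$, the invariants $p\le1$ and $q\ge0$ then allow a run to remain in $e$ until time $\pi$. However, the two fields commute, so every trajectory with this signal satisfies $\gamma(\pi)=-\gamma(0)$. The game is therefore not $\eps$-complete on $X$ for this signal if $\eps<2$.
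\end{example}

\section{Conclusion}\label{sec:con}
Under arbitrary switching, soundness of the timed game abstraction is equivalent to the existence of two slice functions for each timed slice and each positive tolerance. For polynomial data, semidefinite programs approach all sound rates, although the exact property is not recursively enumerable.

Under the monotonicity assumption (M), the games can also be made arbitrarily precise for a bounded number of reversals, and for all signals when the controls share a Lyapunov function. The number of slice-families in this construction grows with the required precision, and we have not attempted to minimize it.

\end{document}
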